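# A Dishonest Server Can Read Text from LoRA Gradients at a Constant Fraction of the Shannon Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Parameter-efficient federated tuning sends few numbers to the server, which raises the hope that it also reveals little. Vu et al. (2024) showed that it does not prevent membership inference by a dishonest server. We determine, up to a constant factor, how much *text* it can reveal.

Consider a causal pre-norm transformer with arbitrary frozen weights whose hidden states separate distinct prefixes, and with $p$ LoRA parameters on its feed-forward matrices. Under stated conditions on rank and depth, a server that chooses only the LoRA factors recovers any batch of $N$ tokens from a vocabulary of size $V$ once $p\ge CN\log(NV)$. It needs one round and one noisy bit per gradient coordinate. If the text comes from a known source with Rényi entropy $h$ per token, then $p\ge CNh$ suffices to recover all but a short tail of each sentence. At any fixed reporting precision, a counting bound matches the first rate when $N\le\mathrm{poly}(V)$, and the second for sources of comparable min-entropy, provided sentences are not too short.

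This attack uses very large weights and assumes exact arithmetic at the client. A second attack has explicit weights. It shows that two fully connected layers of width $m$ reveal $\tilde\Omega(m^2\Delta)$ tokens at separation $\Delta$, if they receive a nonvanishing backpropagated signal.

## 1 INTRODUCTION

Large Language Models (LLMs) are usually adapted in Federated Learning (FL) by parameter-efficient tuning (PET). The pre-trained weights stay frozen, and clients report gradients only for a small module, most often LoRA (Hu et al., 2022). Vu et al. (2024) asked whether the smaller message makes the protocol more private. They proved that a dishonest server can use two fully connected (FC) layers to decide, without error, whether a chosen text is in a client's batch.

That attack spends $\Theta(d^2)$ parameters, where $d$ is the hidden dimension, to learn one bit. It leaves room for the hope that the *amount* of leakage is small. Vu et al. also note that attacks which recover whole inputs depend too much on the model to come with guarantees. Later work seems to support the hope. On an unmodified backbone, exact inversion of LoRA gradients has required the number of tokens to be at most the rank, and attacks on FC layers are limited by the number of neurons.

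This paper shows that neither limit is real. We start from an observation of Vu et al. (2024, Remark 1): the hidden state of a single token identifies its context. In a causal model, a membership test on hidden states is therefore a membership test on *prefixes*. We choose the trainable weights so that one gradient answers this test for all relevant prefixes at once, and we read the batch by extending prefixes one token at a time. Our contributions are as follows.

- **FC layers.** Two FC layers of width $m$ on a frozen causal model reveal $\tilde\Omega(m^2\Delta)$ tokens, where $\Delta$ is the separation of the hidden states (Theorem 1). The weights are explicit and the layers' output is arbitrarily small. The backpropagated signal must be bounded away from zero.
- **LoRA.** For arbitrary frozen weights that separate prefixes, LoRA on the feed-forward matrices reveals $\Omega(p/\log(NV))$ tokens of arbitrary text, or $\Omega(p/h)$ tokens of text with Rényi entropy rate $h$ (Theorem 2, Corollaries 1 and 2). This needs rank at least 16 and small compared with the square root of the width, enough trainable blocks, large weights and exact client arithmetic. The separation affects only the required depth, and only logarithmically.
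- **Optimality.** At a fixed number of bits per coordinate, no adversary recovers more than $O(p/h)$ tokens in full sentences from a source of min-entropy rate $h$, unless the sentences are very short (Theorem 3).

Under these conditions, PET limits a dishonest server only as much as any message of the same length would, up to a constant factor.

**Organization.** Sect. 2 reviews earlier work and fixes notation. Sect. 3 gives the threat model. Sect. 4 presents the attacks, Sect. 5 proves the matching bound, and Sect. 6 concludes. The proofs of Theorems 1 and 2 are in the appendices.

## 2 BACKGROUND, RELATED WORKS, AND NOTATIONS

**LoRA.** A frozen matrix $W$ is replaced by $W+BA$, where $B$ has $r$ columns and $A$ has $r$ rows. Only $A$ and $B$ are trained.

**Related works.** Active membership inference against federated LLMs was analyzed by Vu et al. (2024) and extended to local differential privacy by Nguyen et al. (2025). Both test a target that is fixed before the weights are sent.

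DAGER (Petrov et al., 2024) recovers text exactly by testing whether hidden states lie in the span of a gradient matrix. It needs fewer tokens than the hidden dimension, and at most $r$ tokens for LoRA. Related passive attacks are limited by the adapter's bottleneck (Chen et al., 2026) or by the feed-forward width (Shrikanth et al., 2026).

Active attacks sort inputs into bins formed by neurons (Fowl et al., 2022, 2023). Shariati and Alambardar Meybodi (2026) improve them with the peeling decoder of erasure codes, still with at least one neuron per sample. Zhang et al. (2026) base a defense on this neuron count. MineGrad (Sami et al., 2026) attacks LoRA, but it poisons the pre-trained weights and reads $r$ token positions per layer. NeuroImprint (Shi et al., 2026) comes closest to our parameter counts. It installs a purpose-built adapter with a new activation function on the word embeddings, stores a real vector for each token, and reports recovering 53–79% of samples. To our knowledge, no earlier attack on a standard LoRA module with an unmodified backbone has a guarantee proportional to the number of trainable parameters.

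We borrow several ideas. Our tables are variants of the Bloom filter (Bloom, 1970) and the count sketch (Charikar et al., 2002), built from linear hashing (Carter and Wegman, 1979). Computing a sawtooth by composing ReLU layers follows Telgarsky (2016). Token-by-token search in causal models appears in Petrov et al. (2024) and in Nikolaou et al. (2025), who also prove that such models are almost surely injective. Looking ahead with a prior comes from sequential decoding (Fano, 1963), where Rényi entropy of order $1/2$ plays a similar role (Arikan, 1996).

**Notations.** Logarithms are in base 2, and $C$ denotes a large absolute constant. A batch $D$ consists of $n$ sentences in $[V]^{l_X}$, so it has $N=nl_X$ tokens. We write $\mathcal P$ for the set of its nonempty prefixes, so $|\mathcal P|\le N$. The hat function is
$$H(v)=\max\{0,1-|v|\}=\mathrm{ReLU}(v+1)-2\,\mathrm{ReLU}(v)+\mathrm{ReLU}(v-1).$$

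The server may use a language model $Q$, a length $b\le l_X$ and a budget of $\lambda\ge0$ bits.

**Definition 1 (Windows).** A *window at* a prefix $u$, with $|u|\le l_X-b$, is a string $y\in[V]^b$ with $Q(y\mid u)\ge2^{-\lambda}$. Its *items* are the $b$ prefixes $uy_{\le1},\dots,uy_{\le b}$. A window is *relevant* if $u\in\mathcal P$ or $u$ is empty. A sentence is *predictable* if each of its blocks of $b$ consecutive tokens is a window at the prefix that precedes it.

There are at most $2^\lambda$ windows at each $u$. The *basic choice* is $b=1$, $\lambda=\log V$ and $Q$ uniform. It makes every sentence predictable. Let $\mathcal R$ consist of $\mathcal P$ and the items of all relevant windows, so that $|\mathcal R|\le3Nb2^\lambda$.

## 3 THE THREAT MODEL

### 3.1 The Reconstruction Security Game

We modify the game of Vu et al. (2024) so that the server receives no target.

1. A batch $D$ is fixed. It may be the union of many clients' batches under secure aggregation.
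2. The server knows the frozen model and the size parameters. It draws trainable weights $\theta$.
3. The client computes $\nabla_\theta\mathcal L(D)$ in exact arithmetic, and the server receives a report of it.
4. The server outputs a set of strings.

The server *wins* if it outputs only elements of $\mathcal P$, including the first $l_X-b+1$ tokens of every predictable sentence of $D$. Under the basic choice, winning means recovering all sentences of $D$ exactly.

For LoRA we allow a very poor report. In a *one-bit report* with threshold $\tau>0$, each coordinate is independently *corrupted* with probability at most $1/20$. An uncorrupted coordinate is reported as 1 if its magnitude is at least $3\tau$, and as 0 if its magnitude is at most $\tau$. In all other cases the bit is arbitrary. A server can simulate this report from the exact gradient, from a quantized one, or from one with added Gaussian noise of any fixed variance.

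### 3.2 The Game for Federated LLMs

The layers below the trainable module are frozen and causal. At the last position of a prefix $u$, they pass the module a nonzero vector $x(u)\in\mathbb R^d$ that depends only on $u$.

**Definition 2 (Separation).** $D$ is *$\Delta$-separated*, for $0<\Delta\le1$, if the cosine between $x(u)$ and $x(u')$ is at most $1-\Delta$ for all distinct $u,u'\in\mathcal R$.

This is the separation measure used by Vu et al., applied to normalized states of prefixes. It makes quantitative their assumption that different texts have different embeddings.

**FC scenario.** Two trainable FC ReLU layers of width $m$ are applied to $x(u)$ at every position. The rest of the network and the loss are arbitrary.

**LoRA scenario.** The last $L$ blocks of a pre-norm transformer are trainable. At each position they compute
$$h_\ell=\tilde h_\ell+\mathrm{FFN}_\ell(\mathrm{Norm}(\tilde h_\ell)),\qquad \tilde h_{\ell+1}=h_\ell+\mathrm{Att}_\ell,$$
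$$\mathrm{FFN}_\ell(x)=W'_\ell\big[\sigma(W_\ell x+\beta_\ell)\odot(W''_\ell x+\beta''_\ell)^{g}\big]+\beta'_\ell ,$$
where $x(u)=\mathrm{Norm}(\tilde h_1)$. The components are as follows.

- The feed-forward width is $m\ge d$. The blocks are plain ($g=0$) or gated ($g=1$).
- The activation $\sigma$ is continuous, and continuously differentiable outside a bounded set, with $\sigma'(+\infty)=1$ and $\sigma'(-\infty)=0$. This covers ReLU, GELU and SiLU.
- $\mathrm{Att}_\ell$ is any continuously differentiable function of $\mathrm{Norm}(h_\ell)$ at the current and earlier positions.
- $\mathrm{Norm}(h)=\Sigma\,\Pi h/\sqrt{\|\Pi h\|^2+\varepsilon_0}+o$. Each normalization has its own invertible gain $\Sigma$ and offset $o$. The projection $\Pi$ is the identity (RMSNorm) or centering (LayerNorm).
- The logits are $E\,\Pi h_L/\sqrt{\|\Pi h_L\|^2+\varepsilon_0}+o_{\rm out}$, and the rows of $E\Pi$ are not all equal. The loss is next-token cross-entropy summed over all positions. The last label of each sentence is an end token.

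Each feed-forward matrix carries a LoRA update of rank $r$. The number of trainable parameters is thus $p=(2+g)Lr(d+m)\le6Lrm$. **All frozen weights are arbitrary, and the server cannot change them.**

## 4 ACTIVE RECONSTRUCTION ATTACKS

### 4.1 From membership tests to text

Both attacks build a test for windows and then use the same decoder. The decoder starts from the empty prefix. At each prefix $u$ that it has reached, it tests all windows $y$ at $u$. Whenever $y$ passes, it outputs $uy_1$ and continues from there.

Call a relevant window *present* if $uy\in\mathcal P$, and *absent* if $uy_1\notin\mathcal P$. All items of a present window are in $\mathcal P$, and no item of an absent window is.

**Lemma 1.** *If every present window passes and every absent window fails, the server wins after at most $(N+1)2^\lambda$ tests.*

*Proof.* A relevant window that passes is not absent, so $uy_1\in\mathcal P$. By induction, only elements of $\mathcal P$ are output and only relevant windows are tested. Along a predictable sentence, the next $b$ tokens form a present window, so the decoder advances until fewer than $b$ tokens remain. ∎

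### 4.2 FC-based adversary

The adversary $\mathcal A_{\mathsf{FC}}$ uses the basic choice. Let $M$ bound $\|x(u)\|$ on $\mathcal R$, and let $\mathcal E\ge1$ satisfy
$$\sum_{u'\in\mathcal P\setminus\{u\}}\frac{M^2}{\|x(u)-x(u')\|^2}\le\mathcal E\qquad\text{for all }u\in\mathcal R. \tag{1}$$
For $\Delta$-separated states of norm $M$, one can take $\mathcal E=N/\Delta$.

Let $c_j(u)$ be the derivative of the loss with respect to the output of neuron $j$ of the second layer at prefix $u$, summed over the sentences that begin with $u$. We assume that there are $\gamma,\varepsilon_{\rm out}>0$ such that
$$|c_j(u)|\ge\gamma\ \text{ for all }j\text{ and }u\in\mathcal P,\ \text{ whenever all second-layer outputs are at most }\varepsilon_{\rm out}. \tag{2}$$
The attack of Vu et al. likewise needs an active neuron to receive a nonzero gradient.

**Attack strategy.** An entry of the second layer's weight gradient multiplies a first-layer activation by a second-layer activation indicator. We make the first factor encode a slab of one random projection of $x(u)$, and the second a slab of another. The gradient then becomes a two-dimensional histogram of the prefixes, so the number of bins is quadratic in the number of neurons. A bin does not have to store a hidden state, because the decoder can compute the state of any candidate itself.

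**Theorem 1.** *Assume (1) and (2), let $K=\lceil8\ln((N+1)V/\eta)\rceil$, and suppose $m\ge45K\sqrt{\mathcal E}$. Then $\mathcal A_{\mathsf{FC}}$ recovers all sentences of $D$ with probability at least $1-\eta$. This holds even if every gradient entry is perturbed adversarially by less than $\gamma/16$. The outputs of the second layer never exceed $\varepsilon_{\rm out}$.* (Proof in Appx. A)

With $\mathcal E=N/\Delta$, the attack reaches $N=\Omega(m^2\Delta/\log^2(NV/\eta))$ tokens.

### 4.3 LoRA-based adversary

LoRA has no free nonlinear layer, and its output is mixed with that of the frozen weights. The adversary $\mathcal A_{\mathsf{LoRA}}$ first overrides the frozen blocks. It then uses their neurons to compute hash tables.

*Initialization.* Let $\chi=\eta/(48Nb2^\lambda)$. Draw $a,a'\sim\mathcal N(0,I_d)$ and set
$$z(u)=\frac12+\frac{\chi^2}{2}\cdot\frac{\langle a',x(u)\rangle}{|\langle a,x(u)\rangle|}.$$
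Let $\mathrm{tri}(v)\in[0,1]$ be the distance from $v$ to the nearest even integer. A *hash* is a function $u\mapsto\mathrm{tri}(\omega z(u)+\varphi)$, with $\omega$ uniform on $[0,\Omega]$ and $\varphi$ uniform on $[0,2]$. Draw independent hashes $t,s_1,\dots,s_K$, and let $\varrho=\min\{1,10/b\}$.

*Attack.* The LoRA factors are chosen so that, for some nonzero numbers $c(u)$, the gradient contains the tables
$$\mathsf T_k(i,j)=\sum_{u\in\mathcal P}c(u)\,H\big(I\,t(u)-i\big)\,\mathbf 1\big[\,|J s_k(u)/\varrho-j|<1\,\big], \tag{3}$$
for $1\le k\le K$, $0\le i\le I$ and $0\le j\le J$.

*Guessing.* Table $k$ *samples* a prefix $u$ if $s_k(u)\le\varrho$. The *cell* of $u$ is then the pair of integers nearest to $I\,t(u)$ and $Js_k(u)/\varrho$. A table votes on a window with the reported bit at the cell of its first sampled item, and votes 0 if it samples none. The window passes if more than half of the votes are 1.

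**Attack strategy.** A table stores only about $10/b$ of the prefixes, so $O(N/b)$ cells suffice. It is still likely to sample some item of any given window. One wrong token makes all later items wrong, so that single item is enough to test the token. The prior leaves only $2^\lambda$ windows at each prefix, so $O(\lambda+\log(N/\eta))$ tables eliminate all errors.

Call table $k$ *clean* for a window if it samples an item, no other prefix contributes a term to (3) at the cell of the first sampled item, and that coordinate is uncorrupted.

**Lemma 2.** *Let $D$ be $\Delta$-separated, and suppose*
$$\Omega\ge\frac{200N}{\chi^5\sqrt\Delta},\qquad K\ge8\ln\frac{4(N+1)2^\lambda}{\eta},\qquad bJ\ge4\cdot10^4\max\Big\{\frac NI,\frac{4(I+1)}\eta\Big\}.$$
*With probability at least $1-3\eta/4$, we have $z(\mathcal R)\subseteq[0,1]$, and more than half of the tables are clean for each relevant window.* (Proof in Appx. B.1)

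**Lemma 3.** *Let $16\le r\le d-2$ and $m\ge16r^2$. Let $K_0,\kappa_0$ be positive integers with $L\ge12\kappa_0(1+16K_0/r)$. There are parameters*
$$K_0\le K\le2K_0,\qquad I=\lfloor r/2\rfloor,\qquad J\ge\max\Big\{\frac{Lm}{64K},\frac m{2r}\Big\},\qquad\Omega=\lfloor\sqrt m\rfloor^{\kappa_0}-2,$$
*and randomized LoRA factors depending on two scales $\Gamma,\Lambda$, with the following property. Each triple $(k,i,j)$ is assigned its own gradient coordinate. Almost surely on the event $z(\mathcal P)\subseteq[0,1]$, this coordinate divided by $\Gamma$ does not depend on $\Gamma$ and converges to $\mathsf T_k(i,j)$ as $\Lambda\to\infty$, with $c(u)\ne0$ for all $u\in\mathcal P$.* (Proof in Appx. B.2)

The key to Lemma 3 is that a feed-forward block with rank-$r$ updates can act as any ReLU layer with $r$ inputs, $m$ neurons and $r$ outputs, whatever its frozen weights are. Its $m\times r$ gradient can then hold $\Theta(mr)$ separate cells. The two lemmas give our main result.

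**Theorem 2.** *Let $0<\eta\le1/2$, and put*
$$\psi=\lambda+\log\frac N\eta,\qquad\kappa=1+\frac{\psi+\log(1/\Delta)}{\log m}.$$
*In the LoRA scenario, suppose that*
$$16\le r\le d-2,\qquad m\ge Cr^2/\eta,\qquad L\ge C\kappa\,(1+\psi/r), \tag{4}$$
*and that*
$$p\ \ge\ C\,\frac Nb\,\psi. \tag{5}$$
*Take $\Gamma$ large enough, and then $\Lambda$ large enough, both independently of the batch. Then, for every $\Delta$-separated batch, $\mathcal A_{\mathsf{LoRA}}$ wins from a one-bit report with probability at least $1-\eta$. Decoding uses $O(Nb2^\lambda)$ evaluations of $Q$ and $x(\cdot)$, each followed by $O(V+d+\psi)$ arithmetic operations.* (Proof in Appx. B.3)

The basic choice gives a statement about arbitrary text.

**Corollary 1.** *Assume (4) with $\lambda=\log V$. If $p\ge CN\log(NV/\eta)$, then every $\Delta$-separated batch is recovered exactly with probability at least $1-\eta$.*

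For compressible text, the vocabulary size is replaced by the entropy.

**Corollary 2.** *Let the sentences be drawn independently from $Q$. Suppose that $bh\ge\log(N/\eta)$ and that, for every context $u$,*
$$2\log\sum_{y\in[V]^b}\sqrt{Q(y\mid u)}\le bh. \tag{6}$$
*Assume (4) with $\lambda=bh+2\log(N/\eta)$. If $p\ge CNh$, the server recovers the first $l_X-b+1$ tokens of every sentence and outputs no false prefix. The failure probability is at most $2\eta+\Pr[D\text{ is not }\Delta\text{-separated}]$.*

*Proof.* Apply Markov's inequality to $Q(y\mid u)^{-1/2}$. By (6), a given block of a sentence fails to be a window with probability at most $2^{(bh-\lambda)/2}=\eta/N$. There are at most $N$ blocks, so all sentences are predictable with probability at least $1-\eta$. Finally, $\psi\le4bh$, so (5) follows from $p\ge CNh$. ∎

Condition (6) says that the Rényi entropy of order $1/2$ is at most $h$ bits per token over a window. If it holds with $b=\lceil\log(N/\eta)/h\rceil$ and $h\le\log V$, then $2^\lambda\le V(N/\eta)^3$, and decoding takes polynomial time. For small enough $h$, the server recovers more tokens than there are trainable parameters.

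**Remark 1. The depth condition.** Suppose that $N$, $2^\lambda$, $1/\Delta$ and $1/\eta$ are polynomial in $m$. Then $\kappa=O(1)$ and $\psi=O(\log m)$. A constant number of blocks satisfies (4) when $r\ge\log m$, and $O(\log m)$ blocks satisfy it at constant rank.

**Remark 2. Membership inference and local privacy.** Corollary 1 gives advantage at least $1-2\eta$ in the game of Vu et al., even if the target is named after the gradient is sent. If clients perturb their tokens with a local privacy mechanism, the corollary applies to the perturbed batch. The server then learns the set of perturbed sentences, so gradient aggregation hides only their order and multiplicities.

## 5 LIMITS OF RECONSTRUCTION

A counting argument shows that these rates cannot be improved. It applies to every architecture and to computationally unbounded servers.

**Theorem 3.** *Suppose the report has at most $B$ bits for each of the $p$ parameters. Let the $n$ sentences be independent, and let every string of length $l'$ have probability at most $2^{-H_\infty}$ of being the prefix of a given sentence. If the server outputs $n$ strings of length $l'$, then*
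$$\Pr[\text{at least }k\text{ distinct outputs are in }\mathcal P]\le2^{pB}\big(n^22^{-H_\infty}\big)^k .$$

*Proof.* Fix the server's coins. It then has at most $2^{pB}$ possible output lists, and each list contains at most $n^k$ sets of $k$ distinct strings. The strings of such a set must be prefixes of $k$ different sentences, which has probability at most $n^k2^{-kH_\infty}$. Take a union bound. ∎

If $H_\infty\ge4\log n$, success with probability $1/2$ requires $kH_\infty\le2(pB+1)$. For uniform tokens, at most $2(pB+1)/\log V$ tokens can therefore lie in recovered sentences. Consider a backbone that $\Delta$-separates all prefixes and satisfies (4). At constant $B$, Corollary 1 is optimal up to a constant factor when $N/\eta\le\mathrm{poly}(V)$ and $n\le V^{l_X/4}$. Corollary 2 is optimal up to a constant factor when $b\le l_X/2$ and the first $l_X-b+1$ tokens have min-entropy $H_\infty\ge4\log n$ with $H_\infty=\Omega(hl_X)$.

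## 6 CONCLUSION

Against a dishonest server, the amount of text that LoRA can reveal is governed by the length of the gradient and the entropy of the text. Under the conditions of Theorem 2, an honest backbone, a low rank, coarse quantization and secure aggregation change this only by a constant factor.

The results are asymptotic. We have not optimized constants or run experiments. The LoRA attack uses weights that grow like $\Lambda^L$, and we give no explicit bound on $\Lambda$ or $\Gamma$. It also makes the model's predictions nearly constant, so a client that inspects the model can detect it. The FC attack has explicit weights and a tiny output, but it loses a factor $1/\Delta$ and a logarithm in the parameter count. Neither attack contradicts the guarantees of per-example clipping with calibrated noise. It remains open whether the optimal rate can be reached with bounded LoRA weights, with LoRA on attention matrices only, or on bidirectional models.

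# APPENDIX

We use one form of Hoeffding's inequality throughout. If $K$ independent events each have probability at most $1/4$, then at least half of them occur with probability at most $e^{-K/8}$.

## A Reconstruction from FC Layers: Proof of Theorem 1

**The weights.** Let $w=\lceil8\sqrt{\mathcal E}\rceil$. For $k\le K$, draw independent $a_k,a'_k\sim\mathcal N(0,I_d)$ and put
$$v_k(u)=\frac{w\langle a_k,x(u)\rangle}{3M},\qquad v'_k(u)=\frac{w\langle a'_k,x(u)\rangle}{3M}.$$
The first layer computes $\mathrm{ReLU}(v_k-i)$ and $\mathrm{ReLU}(v'_k-i)$ for all integers $|i|\le w+1$. This takes $2K(2w+3)\le5Kw\le m$ neurons.

The second layer has a neuron $(k,j)$ for each $|j|\le w$, with pre-activation $\varepsilon_{\rm out}\big(H(v'_k-j)-\tfrac14\big)$. This is an affine function of the first layer's outputs. The neuron is active exactly when $|v'_k-j|<3/4$, and its output is below $\varepsilon_{\rm out}$. All other weights are zero.

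**The test.** The gradient of the weight from $\mathrm{ReLU}(v_k-i)$ to neuron $(k,j)$ is
$$\sum_{u\in\mathcal P}c_{k,j}(u)\,\mathbf 1\big[|v'_k(u)-j|<\tfrac34\big]\,\mathrm{ReLU}(v_k(u)-i).$$
By taking second differences in $i$, the server obtains, for $|i|,|j|\le w$,
$$\sum_{u\in\mathcal P}c_{k,j}(u)\,\mathbf 1\big[|v'_k(u)-j|<\tfrac34\big]\,H(v_k(u)-i) \tag{7}$$
with error less than $\gamma/4$. To test a prefix $u$, let $i$ and $j$ be the integers nearest to $v_k(u)$ and $v'_k(u)$. Table $k$ votes 1 if these are in range and the estimate of (7) exceeds $\gamma/4$ in magnitude. The majority decides.

**The error probability.** Fix $u\in\mathcal R$. The indices are out of range with probability at most $0.006$, since $v_k(u)$ and $v'_k(u)$ have standard deviation at most $w/3$.

A prefix $u'\ne u$ contributes to the chosen cell only if $|v_k(u)-v_k(u')|<3/2$ and $|v'_k(u)-v'_k(u')|<3/2$. These differences are independent centered Gaussians with standard deviation $w\|x(u)-x(u')\|/(3M)$. Both inequalities hold with probability at most
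$$\frac{81M^2}{2\pi w^2\|x(u)-x(u')\|^2}.$$
By (1), the sum over $u'\in\mathcal P\setminus\{u\}$ is at most $81/(128\pi)<0.21$.

Suppose neither bad event occurs. If $u\notin\mathcal P$, then (7) is zero. If $u\in\mathcal P$, then (7) has magnitude at least $\gamma/2$ by (2). In both cases the vote is correct. The bad events depend only on $(a_k,a'_k)$, so they are independent across tables, and their total probability in each table is below $1/4$. Hence the majority is wrong with probability at most $e^{-K/8}$. A union bound over the at most $(N+1)V$ relevant windows, together with Lemma 1, completes the proof. ∎

## B Reconstruction from LoRA

### B.1 Proof of Lemma 2

**Step 1: $z$ separates $\mathcal R$.** The value $z(u)$ depends only on the direction of $x(u)$, so we may assume $\|x(u)\|=1$. Put $\delta=\chi^5\sqrt\Delta$, and note that $|\mathcal R|\chi\le\eta/16$.

Except with probability $3|\mathcal R|\chi$, every $u\in\mathcal R$ satisfies
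$$\chi\le|\langle a,x(u)\rangle|\le1/\chi,\qquad|\langle a',x(u)\rangle|\le1/\chi.$$
In that case $z(u)\in[0,1]$.

Condition on any $a$ that satisfies the first pair of inequalities for all $u\in\mathcal R$. For unit vectors $x,x'$ and positive scalars $f,f'$,
$$\|fx-f'x'\|^2=(f-f')^2+ff'\|x-x'\|^2.$$
Apply this with $f=1/|\langle a,x(u)\rangle|\ge\chi$ and the corresponding $f'$ for $u'$. Separation gives $\|x(u)-x(u')\|^2\ge2\Delta$. So, as a function of $a'$, the difference $z(u)-z(u')$ is Gaussian with standard deviation at least $\chi^3\sqrt{\Delta/2}$. Its magnitude is below $\delta$ with probability at most $2\chi^2$. Summing over pairs gives at most $|\mathcal R|^2\chi^2\le|\mathcal R|\chi$.

Thus, except with probability $\eta/4$, the values of $z$ on $\mathcal R$ lie in $[0,1]$ and differ pairwise by at least $\delta$. Fix such a $z$.

**Step 2: pairwise independence.** For a hash $s$, the phase $\omega z(u)+\varphi$ is uniform modulo 2 and independent of $\omega$. For $u'\neq u$, the difference $\omega(z(u')-z(u))$ is uniform on an interval of length at least $\Omega\delta$. Modulo 2, its density is at most $1+\varepsilon$ times the uniform density, where $\varepsilon=2/(\Omega\delta)\le1/(100N)$.

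So $s(u)$ is uniform on $[0,1]$, and the pair $(s(u),s(u'))$ has density at most $1+\varepsilon$ on $[0,1]^2$. In particular, let $Y$ count the elements of a fixed subset of $\mathcal R$ whose hash falls in a fixed interval. Then
$$\operatorname{Var}Y\le\mathbb EY+\varepsilon(\mathbb EY)^2. \tag{8}$$

**Step 3: the columns are balanced.** Let $Z=bJ/10^4$, and let $Y_i$ count the $u\in\mathcal P$ with $|I\,t(u)-i|<1$. Then $\mathbb EY_i\le2N/I\le Z/2$. Since $\mathbb EY_i\le N$, (8) gives $\operatorname{Var}Y_i\le Z$. By Chebyshev's inequality, $Y_i>Z$ has probability at most $4/Z$.

Therefore $Y_i\le Z$ for all $i$, except with probability $4(I+1)/Z\le\eta/4$. Fix such a $t$.

**Step 4: one table.** Fix a relevant window and a table $k$. The table can fail to be clean in three ways.

- *No item is sampled.* This is impossible if $b\le10$. Otherwise the number of sampled items has mean 10, so by (8) and Chebyshev's inequality it is zero with probability at most $0.1+\varepsilon\le0.11$.
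- *A sampled item $u$ shares its cell with another prefix $u'\in\mathcal P$.* The prefix $u'$ must be one of the at most $Z$ prefixes counted in the column of $u$. Moreover, $s_k(u)\le\varrho$ and $|s_k(u)-s_k(u')|<3\varrho/(2J)$. For a given pair, this has probability at most $3(1+\varepsilon)\varrho^2/J$. Since $b\varrho^2\le100/b$, the sum over items and prefixes is at most $303Z/(bJ)<0.04$.
- *The coordinate that is read is corrupted.* This has probability at most $0.05$.

The total is below $1/4$.

**Step 5: all tables.** Given $z$ and $t$, these events are independent across tables, because the tables have independent hashes and disjoint coordinates. So at least half of the tables fail to be clean with probability at most $e^{-K/8}$. A union bound over the at most $(N+1)2^\lambda$ relevant windows costs $\eta/4$. Adding the three failure probabilities proves the lemma. ∎

### B.2 Proof of Lemma 3

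We build an ideal network whose gradient contains the tables. We then show that LoRA reproduces this gradient, and finally that the coefficients $c(u)$ are nonzero.

**Step 1: the ideal network.** Its state is a vector $\xi_\ell\in\mathbb R^r$ of *channels*, with
$$\xi_1=(1,z,0,\dots,0),\qquad\xi_\ell=\bar A_\ell\,\mathrm{ReLU}(\bar B_\ell\xi_{\ell-1})\quad(2\le\ell\le L),$$
where $\bar B_\ell\in\mathbb R^{m\times r}$ and $\bar A_\ell\in\mathbb R^{r\times m}$. Set
$$\bar k=\min\{K_0,\lfloor r/8\rfloor\},\qquad G=\lceil K_0/\bar k\rceil,\qquad K=G\bar k,$$
$$S=\lfloor L/(2G)\rfloor,\qquad w=\lfloor m/(4\bar k)\rfloor,\qquad J=Sw-1,\qquad F=\lfloor\sqrt m\rfloor.$$
Then $G\le1+16K_0/r$, $K\le2K_0$ and $S\ge6$. Also $J\ge Sw/2$, $S\ge L/(4G)$ and $w\ge m/(8\bar k)$. These inequalities give the stated bounds on $J$.

The channels hold the constant 1, the value $z$, a *probe* $\pi$ that starts at 0, the $I+1$ hats $H(It-i)$, and $2\bar k$ working values. There are at most $r$ of them. The first channel allows neurons to have biases. A nonnegative channel $v$ is copied to the next layer as $\mathrm{ReLU}(v+1)-\mathrm{ReLU}(1)$, so copying takes at most $r$ neurons per layer. Unused neurons have pre-activation 1 and output weight 0.

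*Hashing.* For $v\in[0,1]$,
$$\mathrm{tri}(Fv)=\mathrm{ReLU}(Fv)+2\sum_{i=1}^{F-1}(-1)^i\,\mathrm{ReLU}(Fv-i).$$
Because $F$ is an integer, $\mathrm{tri}(F\,\mathrm{tri}(v))=\mathrm{tri}(Fv)$ for all real $v$. Start from $(\omega z+\varphi)/F^{\kappa_0}\in[0,1]$. After $\kappa_0$ layers with $F$ neurons each, we obtain $\mathrm{tri}(\omega z+\varphi)$. We compute $t$ in this way. One more layer computes the hats, which are copied from then on.

*Tables.* The $K$ tables are handled in $G$ consecutive groups of $\bar k$. A group first computes its $\bar k$ hashes in parallel, in $\kappa_0$ layers. Write $v_k=Js_k/\varrho$, and split the row indices $\{0,\dots,J\}$ into $S$ intervals of $w$ consecutive integers. For such an interval $\mathcal J$, define the convex function
$$q_{\mathcal J}(v)=\sum_{j\in\mathcal J}\mathrm{ReLU}(v-j).$$
For $j\in\mathcal J$, let $\mathrm{ch}_j$ be the affine function that agrees with $q_{\mathcal J}$ at $j-1$ and $j+1$. Then $\mathrm{ch}_j-q_{\mathcal J}$ is concave, vanishes at $j\pm1$, and equals $1/2$ at $j$. It is therefore positive on $(j-1,j+1)$ and negative outside $[j-1,j+1]$.

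One layer writes $q_{\mathcal J}(v_k)$ for the first interval into working channels. Each of the next $S$ layers serves one interval $\mathcal J$, copies the hashes, and computes $q$ for the following interval. For each table $k$ of the group and each $j\in\mathcal J$, this layer has a *row neuron* with pre-activation
$$\mathrm{ch}_j(v_k)-q_{\mathcal J}(v_k),$$
which is linear in the channels. The row neuron adds its output to the probe. An identical twin subtracts the same amount, so the probe remains 0.

*Size.* Any leftover layers only copy. The last layer keeps only the constant and the probe. No layer needs more than $\max\{\bar kF,\ I+3,\ 3\bar kw\}+r\le m$ neurons. The number of layers needed is
$$\kappa_0+3+G(\kappa_0+1+S)\le6\kappa_0G+L/2\le L.$$
The phases $\varphi$ have no atoms. So, almost surely, no pre-activation is zero at any $u\in\mathcal P$.

**Step 2: the ideal gradient.** Let $U\in\mathbb R^{d\times r}$ be a uniformly random orthonormal frame in the range of $\Pi$. The ideal loss is the cross-entropy of the logits $EU\xi_L/\|\xi_L\|+o_{\rm out}$.

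Let $e$ and $e'$ be the columns of $U$ for the constant and the probe, so that $U\xi_L=e+\pi e'$. Define $c(u)$ as the derivative with respect to $\pi$, at $\pi=0$, of the total loss of all positions with prefix $u$.

Consider the entry of $\bar B_\ell$ that connects hat $i$ to row neuron $(k,j)$. This neuron feeds only the probe, and the probe is copied to the output with derivative 1 and affects nothing else. By the chain rule, the derivative of the ideal loss with respect to this entry is
$$\sum_{u\in\mathcal P}c(u)\,\mathbf 1\big[|v_k(u)-j|<1\big]\,H(I\,t(u)-i)=\mathsf T_k(i,j).$$

**Step 3: LoRA reproduces the ideal gradient.** For $\ell\ge2$, let $\Sigma_\ell$ and $o_\ell$ belong to the normalization before $\mathrm{FFN}_\ell$. Since $r\le d-2$, almost surely $o_\ell$ is either zero or outside the column space of $\Sigma_\ell U$. So there is $R_\ell\in\mathbb R^{r\times d}$ with
$$R_\ell\Sigma_\ell U=I_r,\qquad R_\ell o_\ell=0.$$
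For gated blocks, let every row of $\bar B''_\ell\in\mathbb R^{m\times r}$ select the constant channel.

For the first block, let $R_1$ have rows $a,a',0,\dots,0$, and write $\alpha=\langle a,x\rangle$ and $\alpha'=\langle a',x\rangle$.

- If $g=0$, the four neurons $\mathrm{ReLU}(\pm\alpha)$ and $\mathrm{ReLU}(\pm\alpha')$ give $|\alpha|$ and $\alpha'$, and hence $|\alpha|\,\xi_1$.
- If $g=1$, the neurons $\mathrm{ReLU}(\pm\alpha)$, each gated once by $\alpha$ and once by $\alpha'$, give $\alpha^2$ and $|\alpha|\alpha'$, and hence $\alpha^2\xi_1$.

Unused neurons have pre-activation $\alpha$ and output weight 0. This defines $\bar B_1,\bar A_1,\bar B''_1$. Almost surely, $\alpha$ and $\alpha'$ are nonzero on $\mathcal P$.

The server sends the following factors for $W_\ell$, $W'_\ell$ and, if present, $W''_\ell$:
$$(B_\ell,A_\ell)=(\Gamma^{-1}\bar B_\ell,\ \Gamma\Lambda R_\ell),\qquad(B'_\ell,A'_\ell)=(\Lambda^\ell U,\ \bar A_\ell),\qquad(B''_\ell,A''_\ell)=(\Lambda\bar B''_\ell,\ R_\ell).$$
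As a function of the matrices $\bar B_\ell$, the loss does not depend on $\Gamma$, and $\nabla_{B_\ell}\mathcal L=\Gamma\,\nabla_{\bar B_\ell}\mathcal L$.

Put $\sigma_\Lambda(v)=\sigma(\Lambda v)/\Lambda$, $x_\ell=\mathrm{Norm}(\tilde h_\ell)$ and $\hat h_\ell=\Lambda^{-(\ell+1+g)}h_\ell$. Substitution gives
$$\hat h_\ell=\frac{\tilde h_\ell+\beta'_\ell}{\Lambda^{\ell+1+g}}+\Big(U\bar A_\ell+\frac{W'_\ell}{\Lambda^\ell}\Big)\Big[\sigma_\Lambda\Big(\bar B_\ell R_\ell x_\ell+\frac{W_\ell x_\ell+\beta_\ell}\Lambda\Big)\odot\Big(\bar B''_\ell R_\ell x_\ell+\frac{W''_\ell x_\ell+\beta''_\ell}\Lambda\Big)^g\Big],$$
$$\tilde h_\ell=\Lambda^{\ell+g}\big(\hat h_{\ell-1}+\Lambda^{-(\ell+g)}\mathrm{Att}_{\ell-1}\big)\qquad(\ell\ge2).$$

Now let $\Lambda\to\infty$. We use three facts.

- $\sigma_\Lambda\to\mathrm{ReLU}$ in $C^1$ on compact sets that avoid 0.
- For $f>0$, $\mathrm{Norm}(\Lambda^f\hat h)\to\Sigma\Pi\hat h/\|\Pi\hat h\|+o$ in $C^1$ near any point with $\Pi\hat h\ne0$.
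- Near such points, the attention terms and their derivatives with respect to the rescaled states stay bounded.

Choose a compact neighborhood of $(\bar B_2,\dots,\bar B_L)$ on which, for all $u\in\mathcal P$, the ideal pre-activations are nonzero and the constant channel is positive. By induction on $\ell$, simultaneously at all positions, $\hat h_\ell$ converges in $C^1$ on this neighborhood to $U\xi^\circ_\ell$. Here $\xi^\circ_1$ is a positive multiple of $\xi_1$, and for $\ell\ge2$,
$$\xi^\circ_\ell=\Big(\frac{\xi^\circ_{\ell-1}[1]}{\|\xi^\circ_{\ell-1}\|}\Big)^{g}\,\bar A_\ell\,\mathrm{ReLU}\Big(\bar B_\ell\frac{\xi^\circ_{\ell-1}}{\|\xi^\circ_{\ell-1}\|}\Big).$$
ReLU is positively homogeneous, so $\xi^\circ_\ell$ is a positive multiple of $\xi_\ell$ throughout the neighborhood. The limiting logits depend only on the direction of $\xi^\circ_L$. Hence the true loss converges in $C^1$ to the ideal loss. By Step 2, the designated coordinates of $\Gamma^{-1}\nabla_{B_\ell}\mathcal L$ converge to the entries $\mathsf T_k(i,j)$.

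**Step 4: $c(u)\ne0$ almost surely.** Let $n_u\ge1$ be the number of sentences that begin with $u$. Let $\mu$ be the average of the rows of $E$ indexed by their next tokens. Put $v_y=\Pi(E_y-\mu)$, and define on the unit sphere of the range of $\Pi$
$$\Phi(e)=\sum_y\exp\big(o_{\rm out}[y]+\langle v_y,e\rangle\big).$$
The loss at $u$ is $n_u\ln\Phi(e)$ plus a constant. So $c(u)$ is $n_u$ times the derivative of $\ln\Phi$ at $e$ in the tangent direction $e'$.

We claim that $\Phi$ is not constant. Some $v_y$ is nonzero, because the rows of $E\Pi$ are not all equal. Choose a plane in the range of $\Pi$ that contains such a vector, identify it with $\mathbb C$, and let $\zeta_y$ be the projection of $v_y$ onto it. On the unit circle of this plane, $\Phi$ agrees with
$$\Psi(\zeta)=\sum_y\exp\Big(o_{\rm out}[y]+\tfrac12\big(\bar\zeta_y\zeta+\zeta_y/\zeta\big)\Big),$$
which is holomorphic on $\mathbb C\setminus\{0\}$. Let $\zeta_*$ have the largest modulus among the $\zeta_y$, and take $\zeta=f\zeta_*$ with $f\to+\infty$. The terms with $\zeta_y=\zeta_*$ are positive and grow like $e^{f|\zeta_*|^2/2}$. All other terms have a strictly smaller growth rate. So $\Psi$ is unbounded, and by the identity theorem it is not constant on the circle. This proves the claim.

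A nonconstant real-analytic function on a connected sphere has nonzero gradient almost everywhere. The vector $e$ is uniform on the sphere, and given $e$, the vector $e'$ is a uniform tangent direction. Hence $c(u)\ne0$ almost surely. ∎

### B.3 Proof of Theorem 2

Let $K_0=\lceil8\ln(4(N+1)2^\lambda/\eta)\rceil$, which is $O(\psi)$. Let $\kappa_0$ be the least integer with
$$\lfloor\sqrt m\rfloor^{\kappa_0}\ge2+\frac{200N}{\chi^5\sqrt\Delta}.$$
Since $b\le N$, we have $\kappa_0=O(\kappa)$. For $C$ large enough, (4) therefore implies the hypotheses of Lemma 3.

That lemma gives $IJ=\Omega(Lrm/\psi)=\Omega(p/\psi)$, so (5) implies $bJ\ge4\cdot10^4N/I$. It also gives $J\ge m/(2r)$ and $I+1\le r$, so (4) implies $bJ\ge16\cdot10^4(I+1)/\eta$. Thus Lemma 2 applies.

Next we choose the scales. Since $c(u)\ne0$ almost surely, every large enough $\Gamma$ satisfies
$$\Pr\Big[\Gamma\min_{u\in\mathcal P}|c(u)|<8\tau\Big]\le\eta/8.$$
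Fix such a $\Gamma$. The convergence in Lemma 3 is almost sure. So for every large enough $\Lambda$, the following event has probability at most $\eta/8$: $z(\mathcal P)\subseteq[0,1]$, and some designated coordinate differs from $\Gamma\,\mathsf T_k(i,j)$ by more than $\tau$. There are finitely many batches, so the same $\Gamma$ and $\Lambda$ serve for all of them.

With probability at least $1-\eta$, the conclusion of Lemma 2 holds and neither of these two events occurs. Consider a clean table for a relevant window.

- If the window is present, the cell that is read contains exactly one term of (3), whose hat factor is at least $1/2$. The coordinate has magnitude at least $4\tau-\tau=3\tau$, so the vote is 1.
- If the window is absent, the cell contains no term. The coordinate has magnitude at most $\tau$, so the vote is 0.

Clean tables form a majority, so present windows pass and absent windows fail. By Lemma 1, the server wins.

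Finally, the windows at a prefix can be listed by exploring continuations of probability at least $2^{-\lambda}$. These form a tree with $O(b2^\lambda)$ nodes. At each node the decoder evaluates $Q$ and $x(\cdot)$ once, scans the $V$ next tokens, and computes $z$ and the $K+1$ hashes directly from their formulas. This gives the stated cost. ∎
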